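\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\epsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}

\title{Sharp Rounding-Error Growth in Mixed-Precision\\ Communication-Avoiding SGD for Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Communication-avoiding stochastic gradient descent (CA-SGD) performs $s$ steps per synchronization by means of a Gram matrix, so its accuracy depends on how rounding errors grow with $s$.
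The mixed-precision bound of Devarakonda, Sim\'o Mu\~noz, and Guidi contains a factor that can be exponential in $T=\eta Ls$, where $\eta$ is the step size and $L$ is the Lipschitz constant of the residual.
For convex losses and stable step sizes, we replace it by $e^{O(\eps_GT)}$, where $\eps_G$ is the relative error committed in forming and applying the Gram matrix.
Our bound covers all nine precision choices and holds to all orders.
It also lowers the remaining growth of the margin and Gram errors from $T$ and $T^2$ to $T^{1/2}$ and $T^{3/2}$.
Least-squares problems with at most four data points attain both powers, and the exponential rate up to a constant, under round-to-nearest and i.i.d.\ sampling.
Stochastic rounding of the Gram matrix with unit roundoff $u$ reduces the worst-case exponential rate per step from order $\eta Lu$ to order $(\eta Lu)^2/b$ at batch size $b$.
We also prove convergence guarantees that do not assume bounded iterates.
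\end{abstract}

\medskip
\noindent\textbf{Keywords:} $s$-step methods, rounding-error analysis, mixed precision, stochastic gradient descent, generalized linear models, stochastic rounding

\section{Introduction}

When the features of a generalized linear model (GLM) are spread over many processors, every step of mini-batch SGD waits for an AllReduce.
CA-SGD~\cite{DD} waits once every $s$ steps.
It communicates the Gram matrix $G=YY^\top$ of the next $sb$ sampled rows and recovers the intermediate margins from a triangular recurrence.
Large $s$ saves latency, and low precision makes the Gram matrix affordable.
We study how far the two can be combined.

\paragraph{Error amplification in CA-SGD}
Devarakonda, Sim\'o Mu\~noz, and Guidi~\cite[Theorem~5.7]{DSG} split the error of one outer iteration into nine first-order terms, one per precision choice.
Seven of them contain the factor
\[
 K_s=\norm{(I-\alpha L\abs{G_L})^{-1}}_2,\qquad \alpha=\eta/b,
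\]
where $G_L$ is the strictly block lower triangular part of $G$.
This factor can be very large.
If all entries of $\abs G$ are at least $g$, then block $j$ of $(I-\alpha L\abs{G_L})^{-1}\one$ has entries at least $(1+\eta Lg)^j$.
The AM--GM inequality then gives $K_s\ge(1+\eta Lg)^{(s-1)/2}$, which exceeds $10^{12}$ for least squares with $\eta=g=1/2$ and $s=256$.
The factor also occurs in a smallness hypothesis of that theorem.
On such data the hypothesis limits $T=\eta Ls$ to $O(\log(1/u))$ at unit roundoff $u$.

The absolute values in $K_s$ discard a sign.
For a convex loss, a margin that is too large produces a residual that is too small, and later steps work against the error.
We retain this sign through an energy inequality.
The only exponential growth that remains comes from rounding in the Gram matrix and its application, and we show that this growth does occur.
Table~\ref{tab} summarizes the change.

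\begin{table}[ht]
\centering
\caption{Worst-case orders of the local error bounds for $\eta L\le1$, when the listed operation has relative error $u$. Here $R$ and $D$ are the sizes of the exact iterates and residuals.}
\label{tab}
\small
\begin{tabular}{@{}llll@{}}
\toprule
 & Bound of \cite{DSG} & Theorem~\ref{thm:local} & Matching example\\
\midrule
Margin & $K_s\,uTR$ & $uT^{1/2}R$ & Theorem~\ref{thm:lower}(b)\\
Gram matrix & $K_s\,uT^2D/L$ & $e^{O(uT)}\,uT^{3/2}D/L$ & Theorem~\ref{thm:lower}(a)\\
Data storage & $K_s\,u(TR+T^2D/L)$ & $u(T^{1/2}R+TD/L)$ & \\
Residual & $K_s\,uTD/L$ & $uTD/L$ & \\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
(C1) We bound the local error to all orders, with explicit constants and without $K_s$ (Theorem~\ref{thm:local}).
At first order, the same argument improves the bound of~\cite{DSG} term by term (Corollary~\ref{cor:nine}).
A localized version covers Poisson regression, which~\cite{DSG} treats only experimentally (Corollary~\ref{cor:poisson}).
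(C2) We prove matching lower bounds for the margin and Gram errors in binary floating-point arithmetic (Theorem~\ref{thm:lower}).
In the worst case, exponential growth begins at $T$ of order $1/u$.
(C3) We determine the order of the exponential rate under stochastic rounding of the Gram matrix (Theorem~\ref{thm:sr}).
(C4) We prove convergence without a bounded-trajectory assumption, including for objectives that are not strongly convex (Theorem~\ref{thm:global}).

Our local bound uses two hypotheses that the local bound of~\cite{DSG} does not: the loss is convex, and the step size is stable on each mini-batch.
All three losses in~\cite{DSG} are convex.
Section~\ref{sec:ass} shows that neither hypothesis can be dropped.

\section{Background and Related Work}

\subsection{Communication-avoiding and $s$-step methods}
Devarakonda and Demmel~\cite{DD} observed very little error accumulation in CA-SGD for logistic regression and suggested a numerical analysis.
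The analysis in~\cite{DSG} is the closest work to ours, and we take the algorithm and its nine precision slots from there.
For mixed-precision $s$-step Krylov methods, see~\cite{CGY}.

The triangular matrix $I+\alpha G_L$ also arises in delta-rule transformers.
For $b=1$, unit rows, and $\eta\le1$, Sobczyk et al.~\cite{Sob} show that the entries of its inverse are at most one in magnitude, extending an earlier observation credited there.
Its condition number is therefore at most $s^2$.
This already gives polynomial first-order sensitivity for least squares with $b=1$.
We treat nonlinear residuals and mini-batches, identify the optimal powers for the error in the weights, and go beyond first order.

\subsection{Energy arguments for gradient methods}
Lemma~\ref{lem:energy} is a mini-batch variant of the inequality behind the $H^\infty$ optimality of the LMS filter~\cite{HSK}, which was extended to general losses in~\cite{AH}.
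Sayed and Rupp~\cite{SR} combined such inequalities with a small-gain argument.
The related nonexpansiveness of convex gradient steps underlies the stability analysis of~\cite{HRS}.
Our convergence proof uses an observation of Devolder, Glineur, and Nesterov~\cite{DGN}: evaluating a gradient at a shifted point costs only the square of the shift.
The feature specific to CA-SGD is that Gram errors feed all earlier residuals of an outer iteration back into each margin.

\subsection{Finite-precision analysis}
We use the standard rounding model~\cite{Hig}.
Stochastic rounding makes errors conditionally unbiased~\cite{CHM}, and~\cite{ESOP} develops variance bounds for it.
A probabilistic analysis of CA-SGD is left open in~\cite{DSG}.
Theorem~\ref{thm:sr} gives one for the Gram AllReduce.

\section{Notation and Finite-Precision Model}

\subsection{Algorithmic quantities}
The objective is $F(x)=m^{-1}\sum_{i=1}^m\ell(a_i^\top x,y_i)$, where $a_i^\top$ is row $i$ of $A\in\R^{m\times n}$.
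The residual is $\delta(r,y)=-\partial\ell(r,y)/\partial r$.
We apply it componentwise and usually omit the label.
An outer iteration samples batches $Y_0,\dots,Y_{s-1}\in\R^{b\times n}$ of rows of $A$ and stacks them into $Y$.
Put $\alpha=\eta/b$ and $\tau=\eta s$.
Exact SGD from $x^{(0)}=x$ is
\[
 z_j=Y_jx^{(j)},\qquad d_j=\delta(z_j),\qquad x^{(j+1)}=x^{(j)}+\alpha Y_j^\top d_j,
\]
so that $z=Yx+\alpha G_Ld$.

For vectors in $\R^{sb}$, the subscripts $i,j,t$ select batches, the subscript $k$ selects one entry, and ${<}j$ selects the first $j$ batches.
A subscript $L$ on a matrix denotes its strictly block lower triangular part.
We write $H=\abs Y\abs Y^\top$.
Absolute values and inequalities between arrays are entrywise, and unmarked norms are $2$-norms.

\subsection{The nine unit roundoffs}
We exclude overflow and underflow, and take $x$, $\alpha$, and the labels to be stored exactly.
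The nine precision slots enter as follows.
\begin{itemize}
\item The stored rows satisfy $\abs{\wt Y-Y}\le u_A\abs Y$.
\item The margin, Gram, and gradient kernels compute an inner product $v^\top w$ with error at most $\gamma\abs v^\top\abs w$, where $\gamma=\gamma_r,\gamma_G,\gamma_g$ respectively. These factors include any casts.
\item The margin and Gram AllReduces err by at most $c_r$ and $c_G$ times the sum of the magnitudes of their $P$ inputs. These are the factors $C(P)u_{\mathrm{AR},r}$ and $C(P)u_{\mathrm{AR},G}$ of~\cite{DSG}, with higher-order terms included. If each rounding has relative error at most $u$, the value $(1+u)^P-1$ is always valid.
\item The inner correction and the weight update have unit roundoffs $u_c$ and $u_x$.
\item The residual kernel errs by at most $\eps_\sigma\abs\delta+\eps_0$, where $\eps_\sigma\le1$. The model of~\cite{DSG} is the case $\eps_\sigma=0$, with $\eps_0$ written there as $C_\delta u_\sigma D_\delta$.
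\end{itemize}
Let $\gamma_{c,j}=(1+u_c)^{jb+2}-1$ and $\gamma_c=\gamma_{c,s-1}$. We combine these factors into
\begin{align*}
 \eps_r&=(1+u_A)\bigl[(1+\gamma_r)(1+c_r)(1+u_c)-1\bigr], &
 \eps_g&=(1+u_A)(1+u_x)^2\gamma_g,\\
 \eps_G&=(1+u_A)^2\bigl[(1+\gamma_G)(1+c_G)(1+\gamma_c)-1\bigr], &
 \eps_x&=u_x(1+u_x).
\end{align*}
Note that $\eps_G$ has no first-order term in $u_A$.

\section{Algorithm Design}

We analyze the outer iteration of~\cite[Algorithm~1]{DSG} without modification.
\begin{enumerate}
\item Compute $\wt r\approx\wt Yx$ and $\wt G\approx\wt Y\wt Y^\top$ by local products on $P$ column blocks and one AllReduce.
\item For $j=0,\dots,s-1$, compute $\wt z_j=\mathrm{fl}(\wt r_j+\alpha\wt G_{j,<j}\wt d_{<j})$ and $\wt d_j=\mathrm{fl}(\delta(\wt z_j))$.
\item Compute $\wt g=\mathrm{fl}(\wt Y^\top\wt d)$ and return $\widehat x=\mathrm{fl}(x+\alpha\wt g)$.
\end{enumerate}
The algorithm never forms intermediate weights. For the analysis we define the \emph{implicit iterates}
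\[
 v_j=x+\alpha\sum_{i<j}\wt Y_i^\top\wt d_i,\qquad 0\le j\le s.
\]

\begin{lemma}[Perturbed recurrence]\label{lem:model}
The computed quantities satisfy
\begin{gather}
 \wt z_j=\wt Y_jv_j+e_j,\qquad \abs e\le\eps_r\abs Y\abs x+\alpha\eps_GH_L\abs{\wt d},\label{eq:e}\\
 \norm{\widehat x-v_s}\le\eps_x\bigl(\norm{v_s}+\norm{v_s-x}\bigr)+\alpha\eps_g\norm{\abs Y^\top\abs{\wt d}}.\label{eq:out}
\end{gather}
\end{lemma}

\begin{proof}
Each product in correction $j$ passes through at most $jb+2$ roundings. The model therefore gives
\begin{equation}\label{eq:lines}
\begin{aligned}
 \abs{\wt r-\wt Yx}&\le[(1+\gamma_r)(1+c_r)-1]\,\abs{\wt Y}\abs x,\\
 \abs{\wt G-\wt Y\wt Y^\top}&\le[(1+\gamma_G)(1+c_G)-1]\,\abs{\wt Y}\abs{\wt Y}^\top,\\
 \abs{\wt z_j-\wt r_j-\alpha\wt G_{j,<j}\wt d_{<j}}&\le u_c\abs{\wt r_j}+\alpha\gamma_{c,j}\abs{\wt G_{j,<j}}\abs{\wt d_{<j}}.
\end{aligned}
\end{equation}
Use the first two lines to bound $\abs{\wt r}$ and $\abs{\wt G}$ in the third.
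Adding the three contributions and using $\abs{\wt Y}\le(1+u_A)\abs Y$ proves~\eqref{eq:e}.
Next, $\alpha\wt g=v_s-x+\alpha g'$ with $\abs{g'}\le\gamma_g\abs{\wt Y}^\top\abs{\wt d}$.
Componentwise, for some $\abs{\vartheta_1},\abs{\vartheta_2}\le u_x$,
\[
 \widehat x=(1+\vartheta_2)\bigl(v_s+\vartheta_1(v_s-x)+(1+\vartheta_1)\alpha g'\bigr),
\]
which proves~\eqref{eq:out}.
\end{proof}

\section{Finite-Precision Analysis}

We first bound the error of one outer iteration and show that its margin and Gram terms are sharp.
We then turn to stochastic rounding and to convergence over many outer iterations.

\subsection{Assumptions}\label{sec:ass}

\begin{assumption}[Data normalization]\label{a:norm}
We have $\norm{a_i}\le1$ for all $i$.
\end{assumption}

\begin{assumption}[Monotone Lipschitz residual]\label{a:lip}
For every label, $\delta(\cdot,y)$ is nonincreasing and $L$-Lipschitz.
\end{assumption}

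\begin{assumption}[Stable step size]\label{a:step}
The number $\theta=\alpha(1+\eps_\sigma)L\max_j\|\wt Y_j\|^2$ is less than $2$.
We put $L_\theta=(1+\eps_\sigma)L/(2-\theta)$.
\end{assumption}

Assumption~\ref{a:lip} holds with $L=1/4$ for logistic regression and $L=1$ for least squares.
Assumption~\ref{a:step} holds for every sample if $\eta L(1+\eps_\sigma)(1+u_A)^2<2$.
To see why both are needed, take $n=b=1$, all rows equal to $1$, and $\delta(r)=-\lambda r$.
A common error $e$ in the base margins changes the output by $e((1-\eta\lambda)^s-1)$.
If $\lambda<0$ or $\eta\lambda>2$, this grows exponentially at a rate independent of the precision.

The last assumption is used only in Section~\ref{sec:global}.

\begin{assumption}[Optimization model]\label{a:opt}
The objective has a minimizer $x_\star$, rows are sampled i.i.d.\ uniformly, and $\eta L\le1/4$.
The arithmetic is deterministic, and $\wt d_j$ does not depend on later batches.
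\end{assumption}

The final condition holds when each entry of $\wt r$ and $\wt G$ is computed from its own operands in a fixed order.

\subsection{Local error bound}

\paragraph{Source quantities and amplification factor.}
Let $\bar\xi=\eps_\sigma\abs d+\eps_0\one$ and $\bar d=\abs d+\bar\xi$.
Errors enter through the margins, the implicit updates, and the output step. We measure them along the exact trajectory by
\begin{align*}
 S_{\rm mar}&=u_A\Bigl(\sum_{j<s}\norm{\abs{Y_j}\abs{x^{(j)}}}^2\Bigr)^{1/2}+\eps_r\norm{\abs Y\abs x}+\alpha\eps_G\norm{H_L\bar d},\\
 S_{\rm upd}&=\alpha\sum_{j<s}\norm{\abs{Y_j}^\top(u_A\bar d_j+\bar\xi_j)},\\
 S_{\rm out}&=\alpha\eps_g\norm{\abs Y^\top\bar d}+\eps_x\bigl(\|x^{(s)}\|+\alpha\|Y^\top d\|\bigr).
\end{align*}
Put $B=\sqrt{\alpha L_\theta}\,S_{\rm mar}+S_{\rm upd}$ and $C_{\rm out}=1+2\eps_x+2\eps_g\sqrt{L_\theta\tau}$.
With the convention $1/0=\infty$, the amplification factor is
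\[
 \K=\min\Bigl\{(1+2\eta L_\theta\eps_G)^{s-1},\ \frac1{\max\{0,\,1-2\alpha L_\theta\eps_G\norm{H_L}\}}\Bigr\}\le e^{2\eps_GL_\theta\tau}.
\]

\begin{theorem}[Local error to all orders]\label{thm:local}
Under Assumptions~\ref{a:norm}--\ref{a:step}, for every $s$, $b$, starting point, and sample,
\begin{equation}\label{eq:main}
 \|\widehat x-x^{(s)}\|\le C_{\rm out}\,\K B+S_{\rm out}.
\end{equation}
If the computed residuals satisfy $\abs{\wt d}\le D_0\one$, as they do for logistic regression, then~\eqref{eq:main} also holds with $\K$ replaced by $1$ and $\bar d$ replaced by $D_0\one$ in $S_{\rm mar}$ and $S_{\rm out}$.
\end{theorem}

To read off Table~\ref{tab}, let $R=\max_{j\le s}\|x^{(j)}\|$ and $D=\|\bar d\|/\sqrt{sb}$.
Assumption~\ref{a:norm} gives $\norm{H_L}\le sb$ and
\begin{equation}\label{eq:orders}
\begin{aligned}
 B&\le\sqrt{L_\theta\tau}\,\bigl((u_A+\eps_r)R+\eps_G\tau D\bigr)+\tau\bigl((u_A+\eps_\sigma)D+\eps_0\bigr),\\
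 S_{\rm out}&\le\eps_g\tau D+3\eps_xR.
\end{aligned}
\end{equation}

For a term-by-term comparison, recall the quantities of~\cite{DSG}:
$T_r=\norm{\abs Y\abs x}$, $T_G=\norm{H_L\abs d}$, $T_g=\norm{\abs Y^\top\abs d}$, and
$T_c^2=\sum_j(jb\norm{G_{j,<j}}_{\rm F}\norm{d_{<j}})^2$. Let
\[
 E_{\rm mar}=(u_A+\gamma_r+c_r+u_c)T_r+\alpha(2u_A+\gamma_G+c_G+2u_c)T_G+\alpha u_cT_c.
\]

\begin{corollary}[Nine-term bound]\label{cor:nine}
Let Assumptions~\ref{a:norm} and~\ref{a:lip} hold, with $Y\ne0$, $\eps_\sigma=0$, and $\alpha L\max_j\norm{Y_j}^2\le1$.
Fix the problem and let all error parameters be $O(u)$ as $u\to0$. Then
\begin{align*}
 \|\widehat x-x^{(s)}\|\le{}&\kappa_1\alpha L\norm YE_{\rm mar}+\kappa_2\alpha\norm Y\eps_0\sqrt{sb}+\alpha(u_A+\gamma_g)T_g\\
 &+u_x\bigl(\|x^{(s)}\|+\alpha\|Y^\top d\|\bigr)+O(u^2),
\end{align*}
where $\kappa_1=\min\{1,(\alpha L\norm Y^2)^{-1/2}\}$ and $\kappa_2=\min\{K_s,\norm Y_{\rm F}/\norm Y\}$.
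\end{corollary}

The nine terms of~\cite[Theorem~5.7]{DSG} sum to this same expression with both $\kappa_1$ and $\kappa_2$ replaced by $K_s\ge1$.

\begin{corollary}[Locally Lipschitz residuals]\label{cor:poisson}
Let Assumptions~\ref{a:norm} and~\ref{a:step} hold, and require Assumption~\ref{a:lip} for each sampled row $k$ only on $[z_k-1,z_k+1]$.
Then~\eqref{eq:main} holds provided that
\begin{equation}\label{eq:poisson}
 \bigl(1+u_A+2\eps_G\sqrt{L_\theta\tau}\bigr)\K B+(u_A+\eps_r)R+\eps_G\tau D\le1.
\end{equation}
For Poisson regression one may take $L=\exp(1+\max_kz_k)$.
\end{corollary}

\paragraph{Recipe C.}
Recipe~C of~\cite{DSG} stores the rows in BF16 and accumulates, communicates, and applies the Gram matrix in FP32.
The Gram kernel reads the stored rows with no further cast, so $\eps_G$ is an FP32 quantity.
For the logistic setting $(b,s,P,n/P,\eta)=(32,64,16,256,0.5)$ considered there, the model gives $\eps_G<1.5\times10^{-4}$ and $\K<1.003$ on every normalized data set.

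\paragraph{Proofs.}
All three results rest on the following estimate.

\begin{lemma}[Energy inequality]\label{lem:energy}
Let $\Lambda_j$ be diagonal with entries in $[0,\lambda]$, and let $U_j\in\R^{b\times n}$ satisfy $\alpha\lambda\norm{U_j}^2\le\theta<2$. Suppose that
\[
 w_0=0,\qquad \Delta_j=-\Lambda_j(U_jw_j+f_j),\qquad w_{j+1}=w_j+\alpha U_j^\top\Delta_j+p_j.
\]
Put $\lambda_\theta=\lambda/(2-\theta)$ and $\phi_j=\sqrt{\alpha\lambda_\theta}\norm{f_{<j}}+\sum_{i<j}\norm{p_i}$.
\begin{enumerate}
\item[(a)] For every $j$, $\norm{w_j}\le\phi_j$ and $\norm{\Delta_{<j}}\le2\sqrt{\lambda_\theta/\alpha}\,\phi_j$.
\item[(b)] If all $p_j=0$ and $\theta\le1$, then $\norm{w_s}\le\min\{\alpha\lambda\norm U,\sqrt{\alpha\lambda}\}\norm f$, where $U$ stacks $U_0,\dots,U_{s-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The range of $\Lambda_i$ gives $\langle\Delta_i,U_iw_i+f_i\rangle\le-\norm{\Delta_i}^2/\lambda$.
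Expanding $\|w_i+\alpha U_i^\top\Delta_i\|^2$ therefore yields
\begin{equation}\label{eq:step}
 \norm{w_{i+1}-p_i}^2+\frac\alpha{\lambda_\theta}\norm{\Delta_i}^2\le\norm{w_i}^2-2\alpha\langle\Delta_i,f_i\rangle.
\end{equation}
After completing the square, this reads
\[
 \norm{w_{i+1}-p_i}^2+\frac\alpha{\lambda_\theta}\norm{\Delta_i+\lambda_\theta f_i}^2\le\norm{w_i}^2+\alpha\lambda_\theta\norm{f_i}^2.
\]
Fix $j$, and for $0\le t\le j$ define $W_t\ge0$ by
\[
 W_t^2=\norm{w_t}^2+\frac\alpha{\lambda_\theta}\sum_{i<t}\norm{\Delta_i+\lambda_\theta f_i}^2+\alpha\lambda_\theta\sum_{t\le i<j}\norm{f_i}^2.
\]
The last inequality and the triangle inequality give $W_{t+1}\le W_t+\norm{p_t}$, so $W_j\le\phi_j$.
Hence $\norm{w_j}\le\phi_j$ and
$\norm{\Delta_{<j}}\le\sqrt{\lambda_\theta/\alpha}\,\phi_j+\lambda_\theta\norm{f_{<j}}\le2\sqrt{\lambda_\theta/\alpha}\,\phi_j$.

For (b), put $\varrho=\alpha\lambda\norm U^2$.
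If $\varrho\ge1$, part (a) suffices, and the cases $\varrho=0$ and $\Delta=0$ are trivial.
Otherwise~\eqref{eq:step} holds with $\theta=\varrho$.
Let $h=\norm{w_s}/(\alpha\norm U)$, so that $h\le\norm\Delta$. Summing~\eqref{eq:step} and multiplying by $\lambda/\alpha$ gives
\[
 2\lambda\norm\Delta\norm f\ge\varrho(h^2+\norm\Delta^2)+2(1-\varrho)\norm\Delta^2\ge2h\norm\Delta.
\]
Thus $h\le\lambda\norm f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
\emph{Step 1: the error recurrence.}
Write $\wt d_k=(1+\vartheta_k)\delta(\wt z_k)+\vartheta_k'$ with $\abs{\vartheta_k}\le\eps_\sigma$ and $\abs{\vartheta'_k}\le\eps_0$.
Set $\xi_k=\vartheta_kd_k+\vartheta'_k$ and $\Delta_k=(1+\vartheta_k)(\delta(\wt z_k)-\delta(z_k))$.
By Assumption~\ref{a:lip},
\begin{equation}\label{eq:split}
 \wt d=d+\xi+\Delta,\qquad\abs\xi\le\bar\xi,\qquad\Delta=-\Lambda(\wt z-z),
\end{equation}
where $\Lambda$ is diagonal with entries in $[0,(1+\eps_\sigma)L]$.
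By~\eqref{eq:e}, the errors $w_j=v_j-x^{(j)}$ satisfy the recurrence of Lemma~\ref{lem:energy} with $U_j=\wt Y_j$, $\lambda_\theta=L_\theta$, and
\[
 f_j=(\wt Y_j-Y_j)x^{(j)}+e_j,\qquad p_j=\alpha(\wt Y_j-Y_j)^\top d_j+\alpha\wt Y_j^\top\xi_j.
\]
We have $\sum_j\norm{p_j}\le S_{\rm upd}$ and $\abs{\wt d}\le\bar d+\abs\Delta$. Hence
\begin{equation}\label{eq:feedback}
 \phi_j\le B+\sqrt{\alpha L_\theta}\,\alpha\eps_G\norm{(H_L\abs\Delta)_{<j}}.
\end{equation}

\emph{Step 2: feedback through the Gram error.}
Every $b\times b$ block of $H$ has norm at most $b$, so $\norm{(H_L\abs\Delta)_t}\le b\sum_{l=1}^t\norm{\Delta_{t-l}}$.
Minkowski's inequality over the lag $l$ gives
\[
 \norm{(H_L\abs\Delta)_{<j}}\le b\sum_{l=1}^{j-1}\Bigl(\sum_{t=l}^{j-1}\norm{\Delta_{t-l}}^2\Bigr)^{1/2}=b\sum_{i=1}^{j-1}\norm{\Delta_{<i}}.
\]
By Lemma~\ref{lem:energy}(a) and~\eqref{eq:feedback}, $\phi_j\le B+2\eta L_\theta\eps_G\sum_{i=1}^{j-1}\phi_i$.
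Induction yields $\phi_j\le(1+2\eta L_\theta\eps_G)^{j-1}B$ for $j\ge1$.
Alternatively, $\norm{(H_L\abs\Delta)_{<j}}\le\norm{H_L}\norm{\Delta_{<j}}$ gives $\phi_j\le B+2\alpha L_\theta\eps_G\norm{H_L}\phi_j$.
Together these prove
\begin{equation}\label{eq:phi}
 \phi_j\le\K B\qquad(0\le j\le s).
\end{equation}
For a given $j$, this argument uses only the batches before $j$.

\emph{Step 3: the output.}
By~\eqref{eq:out} and $\norm{\abs Y}\le\sqrt{sb}$,
\begin{equation}\label{eq:last}
 \|\widehat x-x^{(s)}\|\le(1+2\eps_x)\norm{w_s}+\alpha\eps_g\sqrt{sb}\norm\Delta+S_{\rm out}\le C_{\rm out}\phi_s+S_{\rm out}.
\end{equation}
This proves~\eqref{eq:main}.
If $\abs{\wt d}\le D_0\one$, use that bound directly in~\eqref{eq:e} and~\eqref{eq:out}.
The feedback term in~\eqref{eq:feedback} then disappears.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nine}]
Assumption~\ref{a:step} holds for small $u$, and the preceding proof shows that $\wt d=d+O(u)$.
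Now put $f=\wt z-Yx-\alpha G_L\wt d$.
The bounds~\eqref{eq:lines} and $\abs{\wt Y-Y}\le u_A\abs Y$ give $\norm f\le E_{\rm mar}+O(u^2)$.
Since $\wt z-z=f+\alpha G_L(\wt d-d)$, equation~\eqref{eq:split} gives $\wt d-d=\Phi\xi-\Phi\Lambda f$ with $\Phi=(I+\alpha\Lambda G_L)^{-1}$. Thus
\[
 v_s-x^{(s)}=-\alpha Y^\top\Phi\Lambda f+\alpha Y^\top\Phi\xi+\alpha(\wt Y-Y)^\top\wt d.
\]
The first term is the vector $w_s$ of Lemma~\ref{lem:energy} for $U=Y$ and $p_j=0$.
By part (b), its norm is at most $\kappa_1\alpha L\norm Y\norm f$.

The second term is $w_s$ for $U=Y$, zero margin perturbation, and $p_j=\alpha Y_j^\top\xi_j$.
By part (a), its norm is at most $\alpha\sum_j\norm{Y_j}\norm{\xi_j}\le\alpha\norm Y_{\rm F}\norm\xi$.
It is also at most $\alpha\norm YK_s\norm\xi$, because the Neumann series gives $\abs\Phi\le(I-\alpha L\abs{G_L})^{-1}$.
Here $\norm\xi\le\eps_0\sqrt{sb}$.

The third term has norm at most $\alpha u_AT_g+O(u^2)$.
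Adding~\eqref{eq:out} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poisson}]
Suppose that $\abs{\wt z_k-z_k}\le1$ in all batches before $j$.
Then~\eqref{eq:split} holds for those batches, so~\eqref{eq:phi} holds at $j$.
For a row $k$ of batch $j$,
\[
 \abs{\wt z_k-z_k}\le(1+u_A)\norm{w_j}+(u_A+\eps_r)R+\eps_G\tau D+\alpha\eps_G\sqrt{sb}\norm{\Delta_{<j}}.
\]
This is at most $1$ by Lemma~\ref{lem:energy}(a) and~\eqref{eq:poisson}.
By induction, \eqref{eq:split} holds for all batches, and the proof of Theorem~\ref{thm:local} applies.
\end{proof}

\subsection{Lower bounds}

The next result uses the errors that round-to-nearest actually commits, and it averages over the sampling that the algorithm actually performs.

\begin{theorem}[Worst-case Gram and margin errors]\label{thm:lower}
Consider least squares, $\delta(r,y)=y-r$, with i.i.d.\ uniform sampling, any $b\ge1$, $0<\eta\le1$, and $\tau=\eta s\ge16$.
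Fix a binary format with unit roundoff $u\le1/32$.
All suprema below range over data sets with $\norm{a_i}\le1$ and $\abs{y_i}\le1$.
\begin{enumerate}
\item[(a)] If $x=0$ and the only error is that each entry of $G$ is rounded to nearest, then
\[
 \frac{\sqrt\tau}{480}\bigl(e^{u\tau/128}-1\bigr)\le\sup\E\|\widehat x-x^{(s)}\|\le\sqrt\tau\bigl(e^{4u\tau}-1\bigr).
\]
\item[(b)] If $\tau\le u^{-2}/2$ and the only error is that each entry of $Yx$ is rounded to nearest, then, with the supremum also taken over $\norm x\le1$,
\[
 \frac{u\sqrt\tau}{13}\le\sup\E\|\widehat x-x^{(s)}\|\le u\sqrt\tau.
\]
\end{enumerate}
\end{theorem}

Part (a) gives $\Theta(u\tau^{3/2})$ for $\tau\le1/u$ and exponential growth afterwards.
The examples have two features, and each product of two coordinates is exactly representable.
The rounding is therefore exactly that of a low-precision AllReduce on two ranks.
Recipe~D of~\cite{DSG} uses a low-precision AllReduce for the Gram matrix.

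\begin{proof}
\emph{Upper bounds.}
Here $L_\theta\le1$, $C_{\rm out}=1$, and $S_{\rm out}=0$.
In (b), $\K=1$ and $B\le\sqrt\alpha\,u\sqrt{sb}=u\sqrt\tau$.
In (a), apply Lemma~\ref{lem:energy}(a) to the exact run, with $w_j=x^{(j)}$, $\Delta=d$, and $-f$ equal to the sampled labels.
It gives $D\le2$.
By~\eqref{eq:orders}, the error is at most $2u\tau^{3/2}e^{2u\tau}\le\sqrt\tau(e^{4u\tau}-1)$.

\emph{The data for (a).}
Let $p$ be the smallest power of two with $p^2\ge\max\{2u,1/\tau\}$, so $p\le1/4$.
Put $\rho=3u/(4p^2)\le3/8$ and $q=\rho p$.
Take the four rows
\[
 (\tfrac34,p),\quad(\tfrac34,-p),\quad(\tfrac34,q),\quad(\tfrac34,-q),\qquad\text{with labels}\quad y=(-\rho,\rho,1,-1).
\]
Then $A^\top y=0$.
Since $\E x^{(j+1)}=\E x^{(j)}+\frac\eta4A^\top(y-A\,\E x^{(j)})$, we get $\E x^{(s)}=0$.

The floating-point numbers in $[1/2,1)$ are the multiples of $u$ in that interval.
Both $9/16$ and $p^2$ are multiples of $u$, while $pq=3u/4$ and $q^2\le9u/32$.
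Thus $AA^\top$ rounds to the indefinite matrix
\[
 \Gamma=\frac9{16}\one\one^\top+\begin{pmatrix}p^2&u\\u&0\end{pmatrix}\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
\]

\emph{The mean recurrence.}
For each of the four rows, sum the computed residuals of all its draws before batch $j$ and multiply by $\alpha$.
Call the resulting vector $\pi_j\in\R^4$.
Then $\widehat x=A^\top\pi_s$, and the computed margins in batch $j$ are the corresponding entries of $\Gamma\pi_j$.
Batch $j$ is independent of $\pi_j$, so
$\E\pi_{j+1}=\E\pi_j+\frac\eta4(y-\Gamma\,\E\pi_j)$.
It follows that $\E\pi_j=\frac12(-\mu_j,\mu_j,\nu_j,-\nu_j)$, where $\mu_0=\nu_0=0$ and
\[
 \mu_{j+1}=\mu_j+\tfrac\eta2(\rho-p^2\mu_j+u\nu_j),\qquad\nu_{j+1}=\nu_j+\tfrac\eta2(1+u\mu_j).
\]
Let $\zeta_j=\mu_j-\rho\nu_j$.
The second coordinate of $\E\widehat x$ is $-p\zeta_s$, so Jensen's inequality gives $\E\|\widehat x-x^{(s)}\|\ge p\abs{\zeta_s}$.
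Using $\rho p^2=3u/4$, we find
\[
 \zeta_{j+1}=\bigl(1-\tfrac\eta2(p^2+\rho u)\bigr)\zeta_j+\tfrac{\eta u}2\bigl(\tfrac14-\rho^2\bigr)\nu_j.
\]
Here $\rho u\le p^2$ and $\frac14-\rho^2\ge\frac1{10}$.
By induction $\zeta_j,\nu_j\ge0$, and
\begin{equation}\label{eq:pos}
 \zeta_{j+1}\ge(1-\eta p^2)\zeta_j+\tfrac{\eta u}{20}\nu_j,\qquad\nu_{j+1}\ge\bigl(1+\tfrac{\eta\rho u}2\bigr)\nu_j+\tfrac\eta2.
\end{equation}

\emph{Growth.}
Let $J=\lfloor1/(2\eta p^2)\rfloor$.
Then $1/(4\eta p^2)\le J\le s/2$ and $(1-\eta p^2)^J\ge1/2$.
The sequence $\nu_j$ increases, so the last $J$ steps of the first inequality in~\eqref{eq:pos} give
\[
 p\zeta_s\ge p\cdot\frac J2\cdot\frac{\eta u}{20}\,\nu_{s-J}\ge\frac{u\,\nu_{s-J}}{160\,p}.
\]
The second inequality, together with $1+t\ge e^{t/2}$ on $[0,1]$, gives
\[
 \nu_{s-J}\ge\max\Bigl\{\frac\tau4,\ \frac{e^{\rho u\tau/8}-1}{\rho u}\Bigr\}.
\]
Put $\beta=u\tau/128$.
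If $u\tau\le1/2$, then $p<2/\sqrt\tau$, and
$p\zeta_s\ge u\tau^{3/2}/1280\ge\sqrt\tau(e^\beta-1)/20$.
If $u\tau>1/2$, then $p^2\in\{2u,4u\}$ and $3/16\le\rho\le3/8$.
Since $e^{2\beta}\ge1+2\beta\ge\sqrt{8\beta}=\sqrt{u\tau}/4$, we obtain
\[
 p\zeta_s\ge\frac{e^{3\beta}-1}{120\sqrt u}\ge\frac{e^{2\beta}(e^\beta-1)}{120\sqrt u}\ge\frac{\sqrt\tau}{480}(e^\beta-1).
\]

\emph{The data for (b).}
Choose a power of two $p$ with $1/\tau\le p^2<4/\tau$.
Take the two rows $(\frac34,\pm p)$, zero labels, and $x=(\frac34,\frac{3u}{4p})$, so that $\norm x^2\le27/32$.
The margins $\frac9{16}\pm\frac{3u}4$ round to $\frac9{16}\pm u$, with errors $\pm u/4$.
The difference $w_j=v_j-x^{(j)}$ obeys $w_{j+1}=w_j-\alpha Y_j^\top(Y_jw_j+e_j)$.
The second coordinate $h_j$ of $\E w_j$ therefore satisfies $h_{j+1}=(1-\eta p^2)h_j-\eta pu/4$. Hence
\[
 \abs{h_s}=\frac u{4p}\bigl(1-(1-\eta p^2)^s\bigr)\ge\frac{u\sqrt\tau}8(1-e^{-1})\ge\frac{u\sqrt\tau}{13}.\qedhere
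\]
\end{proof}

\subsection{Stochastic rounding}

The growth in Theorem~\ref{thm:lower}(a) arises because repeated pairs of rows receive the same rounding error.
Independent rounding slows it.
Let $Z$ be the difference between $\wt G$ and the exact sum of the computed rank-local Gram matrices.
Suppose that, given the sample, the entries of $Z_L$ are independent with mean zero and variance at most $\varsigma^2$, and that all other operations are deterministic.
For example, one stochastic rounding of each entry of $G$ gives $\varsigma\le u$.

\begin{theorem}[Stochastic Gram AllReduce]\label{thm:sr}
(a) Let Assumptions~\ref{a:norm}--\ref{a:step} hold.
Evaluate $\K$ and $B$ with $\eps_G$ replaced by
$\eps_G^\circ=(1+u_A)^2[\gamma_G+\gamma_c(1+\gamma_G)(1+c_G)]$,
and put $\omega=16\K^2(\eta L_\theta\varsigma)^2s/b$. Conditionally on the sample,
\[
 \bigl(\E\|\widehat x-x^{(s)}\|^2\bigr)^{1/2}\le C_{\rm out}\Bigl(2\K^2B^2e^\omega+\frac{\tau D^2}{4L_\theta}(e^\omega-1)\Bigr)^{1/2}+S_{\rm out}.
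\]
(b) In the setting of Theorem~\ref{thm:lower}(a), with independent stochastic rounding in place of round-to-nearest, there is a data set with two points for which
\[
 \E\|\widehat x-x^{(s)}\|^2\ge\frac{\eta^2}{2b}\Bigl[\Bigl(1+\frac{3\eta^2u^2}{16b}\Bigr)^{s-1}-1\Bigr].
\]
\end{theorem}

If one rounding of $G$ is the only error and $\eta L\le1$, then $\K=1$ and $B=0$.
The exponential factor then stays bounded up to $s$ of order $b/(\eta Lu)^2$, compared with $1/(\eta Lu)$ under round-to-nearest.
Part (b) matches the exponential rate up to a constant, though not the prefactor.

\begin{proof}
(a) The proof of Lemma~\ref{lem:model} gives $e=e^\circ+\alpha Z_L\wt d$, where $e^\circ$ satisfies the bound in~\eqref{eq:e} with $\eps_G^\circ$.
Fix $j$.
For all indices up to $j$, inequality~\eqref{eq:feedback} holds with $B$ increased by $\alpha\sqrt{\alpha L_\theta}\,\|(Z_L\wt d)_{<j}\|$.
Step~2 of the proof of Theorem~\ref{thm:local} therefore gives, on every outcome,
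\[
 \phi_j^2\le2\K^2B^2+2\K^2\alpha^3L_\theta\|(Z_L\wt d)_{<j}\|^2.
\]
Block row $t$ of $Z_L$ is independent of $\wt d_{<t}$.
With $Q=\tau D^2/(4L_\theta)$, Lemma~\ref{lem:energy}(a) yields
\[
 \E\|(Z_L\wt d)_t\|^2\le b\varsigma^2\,\E\|\wt d_{<t}\|^2\le2b\varsigma^2\bigl(\|\bar d\|^2+\E\norm{\Delta_{<t}}^2\bigr)\le\frac{8b\varsigma^2L_\theta}\alpha(Q+\E\phi_t^2).
\]
Thus $\E\phi_j^2\le2\K^2B^2+(\omega/s)\sum_{t<j}(Q+\E\phi_t^2)$.
By induction, $Q+\E\phi_s^2\le(Q+2\K^2B^2)e^\omega$.
Now apply~\eqref{eq:last}.

(b) Let $q$ be the power of two with $q^2\in\{u/4,u/2\}$.
Take two copies of the row $a=(\frac34,q)$, with labels $\pm1$.
Every Gram entry is $\frac9{16}+q^2$, and its rounding error has variance $\varsigma^2\ge3u^2/16$.
For a row $k$ of batch $j$,
\[
 \wt d_k=y_k-a^\top v_j-\alpha(Z_L\wt d)_k.
\]
Given the earlier batches and their roundings, the first and last terms are independent and centered.
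Hence $\E\wt d_k^{\,2}\ge\Sigma_j:=1+\alpha^2\varsigma^2\E\|\wt d_{<j}\|^2$.
It follows that $\Sigma_{j+1}\ge(1+\eta^2\varsigma^2/b)\Sigma_j$, with $\Sigma_0=1$.
The last block row of $Z_L$ contributes to $\widehat x-x^{(s)}$ a term that is centered given everything else.
Its mean square is $\alpha^2b\norm a^2(\Sigma_{s-1}-1)$, and $\norm a^2\ge1/2$.
\end{proof}

\subsection{Global convergence}\label{sec:global}

Let $\widehat x_0,\dots,\widehat x_M$ be the computed outer iterates, with $\widehat x_0$ fixed.
Let $v_{h,j}$ be the implicit iterates of outer iteration $h$.
Up to the output error~\eqref{eq:out}, $v_{h,j}$ is what the method returns if that iteration is stopped after $j$ steps.
All problem sizes below are measured at the minimizer:
\[
 D_\star^2=\frac1m\sum_i\delta(a_i^\top x_\star,y_i)^2,\qquad
 \sigma_\star^2=\frac1m\sum_i\norm{a_i}^2\delta(a_i^\top x_\star,y_i)^2,\qquad
 \bar D_\star=(1+\eps_\sigma)D_\star+\eps_0.
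\]
We group the margin errors and the update errors as
\begin{align*}
 \eps_{\rm m}&=u_A+\eps_r,& \rho_{\rm m}&=\eps_{\rm m}\norm{x_\star}+\eps_G\tau\bar D_\star,\\
 \eps_{\rm u}&=(1+\eps_\sigma)(u_A+\eps_g)+\eps_\sigma,& \rho_{\rm u}&=\eps_{\rm u}\bar D_\star+\eps_0+\eps_x\norm{x_\star}/\tau.
\end{align*}

\begin{theorem}[Convergence without bounded iterates]\label{thm:global}
Let Assumptions~\ref{a:norm}, \ref{a:lip}, and~\ref{a:opt} hold. Suppose that $\chi>0$ and
\begin{equation}\label{eq:cond}
 \eps_GL\tau\le\frac1{14},\qquad 8L(3\eps_{\rm m}^2+16\eps_{\rm u}^2)+\frac{48\eps_x}\tau\le\chi\le\frac1\tau.
\end{equation}
Put $N=2\eta\sigma_\star^2/b+3L\rho_{\rm m}^2+16\rho_{\rm u}^2/\chi$.
\begin{enumerate}
\item[(a)] If $\chi=1/(M\tau)$, then
\[
 \frac1{Ms}\sum_{h<M}\sum_{j<s}\E\bigl[F(v_{h,j})-F(x_\star)\bigr]\le\frac{\norm{\widehat x_0-x_\star}^2}{\eta Ms}+N.
\]
\item[(b)] If $F(x)-F(x_\star)\ge\frac\chi2\norm{x-x_\star}^2$ for all $x$, then for every $M$,
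\[
 \E\norm{\widehat x_M-x_\star}^2\le(1-\chi\tau/4)^M\norm{\widehat x_0-x_\star}^2+5N/\chi.
\]
\end{enumerate}
\end{theorem}

Part (a) applies to logistic regression whenever a minimizer exists.
There the margin and Gram errors cost $3L\rho_{\rm m}^2$ in the loss, which is quadratic in the roundoffs and involves no condition number.
For a $\mu$-strongly convex objective and $\chi=\mu$, part (b) charges them $15(L/\mu)\rho_{\rm m}^2$ in squared distance.
By comparison, a local error of order $K_sL\tau\rho_{\rm m}$ in~\cite[Theorem~5.9]{DSG} costs order $K_s^2(L/\mu)^2\rho_{\rm m}^2$.
That theorem allows larger steps and needs curvature only on a ball, but it assumes that the iterates stay in the ball.

\begin{proof}
Fix an outer iteration.
Write $V=\E\norm{\widehat x_h-x_\star}^2$, $V'=\E\norm{\widehat x_{h+1}-x_\star}^2$, and $V_j=\E\norm{v_j-x_\star}^2$.
All expectations are finite sums.
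In this proof, set
\[
 f_j=\wt z_j-Y_jv_j,\qquad\Delta=\delta(\wt z)-\delta(Yx_\star),\qquad v_{j+1}^-=v_j+\alpha Y_j^\top\delta(\wt z_j).
\]

\emph{Step 1: one inner step.}
A convex function $\ell$ with $L$-Lipschitz derivative satisfies
$\frac1{2L}(\ell'(r)-\ell'(\wt r))^2\le\ell(r)-\ell(\wt r)-\ell'(\wt r)(r-\wt r)\le\frac L2(r-\wt r)^2$
for all real $r,\wt r$~\cite[Theorem~2.1.5]{Nes}.
The upper bound at $r$ and the lower bound at $r_\star$ give
\[
 \delta(\wt r)(r-r_\star)\le-\bigl(\ell(r)-\ell(r_\star)\bigr)+\tfrac L2(\wt r-r)^2-\tfrac1{2L}\bigl(\delta(\wt r)-\delta(r_\star)\bigr)^2.
\]
Apply this to the entries of $Y_jv_j$, $\wt z_j$, and $Y_jx_\star$.
Since $\nabla F(x_\star)=0$, we also have
$\E\|Y_j^\top\delta(\wt z_j)\|^2\le2b\sigma_\star^2+2b\,\E\norm{\Delta_j}^2$.
Batch $j$ is independent of $v_j$, and $2\alpha^2b\le\alpha/(2L)$.
With $F_j=\E F(v_j)-F(x_\star)\ge0$, expanding the square therefore gives
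\begin{equation}\label{eq:inner}
 \E\|v_{j+1}^--x_\star\|^2+2\eta F_j+\frac\alpha{2L}\E\norm{\Delta_j}^2\le V_j+\frac{2\eta^2\sigma_\star^2}b+\alpha L\,\E\norm{f_j}^2.
\end{equation}

\emph{Step 2: one outer iteration.}
Write $\norm\cdot_{L^2}=(\E\norm\cdot^2)^{1/2}$.
Let $X$ be the largest $L^2$ distance from $x_\star$ among the points $v_j$, $v_j^-$, and $\widehat x_{h+1}$. Define
\begin{align*}
 \Pi&=\sum_{j=1}^s\|v_j-v_j^-\|_{L^2}+\norm{\widehat x_{h+1}-v_s}_{L^2},&\Theta^2&=\frac{\E\norm\Delta^2}{sb},\\
 \mathcal E&=\frac{2\tau\eta\sigma_\star^2}b+\alpha L\,\E\norm f^2+2X\Pi,&\mathcal D&=\frac{\tau\Theta^2}{2L}.
\end{align*}
Each displacement counted in $\Pi$ changes the mean squared distance to $x_\star$ by at most $2X$ times its $L^2$ norm.
Summing~\eqref{eq:inner} over all steps, over an initial segment, and over a final segment gives, respectively,
\begin{equation}\label{eq:sums}
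 V'+2\eta\sum_{j<s}F_j+\mathcal D\le V+\mathcal E,\qquad X^2\le V+\mathcal E,\qquad V'\le V_j+\mathcal E.
\end{equation}

\emph{Step 3: absorbing the errors.}
We have $\norm{\delta(\wt z)}_{L^2}\le\sqrt{sb}\,(D_\star+\Theta)$ and $\|\wt d\|_{L^2}\le\sqrt{sb}\,(\bar D_\star+(1+\eps_\sigma)\Theta)$.
Moreover,
\[
 f_j=(\wt Y_j-Y_j)v_j+e_j,\qquad v_{j+1}-v_{j+1}^-=\alpha(\wt Y_j-Y_j)^\top\wt d_j+\alpha Y_j^\top\bigl(\wt d_j-\delta(\wt z_j)\bigr).
\]
Lemma~\ref{lem:model}, Assumption~\ref{a:norm}, and the Cauchy--Schwarz inequality then give, for every entry $k$,
\[
 \norm{f_k}_{L^2}\le\rho_{\rm m}+\eps_{\rm m}X+2\eps_G\tau\Theta,\qquad\Pi\le\tau\rho_{\rm u}+\tau\eps_{\rm u}\Theta+3\eps_xX.
\]
By Young's inequality,
\begin{align*}
 \alpha L\,\E\norm f^2&\le3\tau L\rho_{\rm m}^2+3\tau L\eps_{\rm m}^2X^2+24(\eps_GL\tau)^2\mathcal D,\\
 2X\Pi&\le16\tau\rho_{\rm u}^2/\chi+\bigl(\chi\tau/16+16\tau L\eps_{\rm u}^2+6\eps_x\bigr)X^2+\mathcal D/8.
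\end{align*}
Condition~\eqref{eq:cond} now yields $\mathcal E\le\tau N+\chi\tau X^2/5+\mathcal D/4$.
Using $X^2\le V+\mathcal E$ and $\chi\tau\le1$, we conclude that
\begin{equation}\label{eq:E}
 \mathcal E\le\tfrac54\tau N+\tfrac14\chi\tau V+\tfrac12\mathcal D.
\end{equation}

\emph{Step 4: conclusion.}
In (a), \eqref{eq:sums} and~\eqref{eq:E} give
$V'+2\eta\sum_jF_j\le(1+\frac1{4M})V+\frac54\tau N$.
Multiply by $(1+\frac1{4M})^{-h-1}\in[e^{-1/4},1]$ and sum over $h<M$.
The distance terms telescope, so the average gap is at most
$\frac12e^{1/4}\bigl(\norm{\widehat x_0-x_\star}^2/(M\tau)+\frac54N\bigr)$.
This proves (a).

In (b), $2F_j\ge\chi V_j\ge\chi(V'-\mathcal E)$. Hence~\eqref{eq:sums} and~\eqref{eq:E} give
\[
 (1+\chi\tau)V'\le V+2\mathcal E-\mathcal D\le(1+\chi\tau/2)V+\tfrac52\tau N.
\]
This affine recursion has fixed point $5N/\chi$ and contraction factor at most $1-\chi\tau/4$.
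\end{proof}

\section{Discussion}

For convex losses and stable steps, the nine precision choices play two different roles.
The Gram kernel, the Gram AllReduce, and the inner correction determine the exponent in Theorem~\ref{thm:local}, and hence how large $s$ can safely be.
The other six contribute errors that grow at most linearly in $\eta s$ for given sizes of the iterates and residuals.
This supports Recipe~C of~\cite{DSG} for much longer outer iterations than the earlier bound could certify on correlated data.
It also shows that a low-precision Gram AllReduce with round-to-nearest has a real worst-case limit at $s$ of order $1/(\eta Lu)$, and that stochastic rounding extends this limit.

We have proved sharpness for the margin and Gram errors only.
In particular, we do not claim that the summation factor $\gamma_c\approx sb\,u_c$ is attained.
The results are theoretical, and the cost of stochastic rounding inside a GPU collective remains to be measured.

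\end{document}
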